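\documentclass[leqno,12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\lK}{\mathcal K}
\newcommand{\lE}{\mathcal E}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{The G-Closure of Two Anisotropic Materials in Prescribed Proportions for Planar Stationary Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stationary diffusion in the plane, in mixtures of two materials which may be anisotropic and may be rotated freely from point to point. We determine the set of all effective conductivities that can be obtained with prescribed proportions. No ordering of the materials and no restriction on their contrast or anisotropy is assumed.

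The extremal conductivities are attained by simple laminates, in general oblique to the axes of the materials, or by an explicit three-step construction based on coated discs whose core is itself a laminate. Their optimality follows from the translation method and from two Jensen inequalities of Burkholder--\v Sver\'ak type.

For two materials in the plane, this makes the relaxation of optimal design problems explicit for any number of state equations. It also gives the optimal bounds for isotropic composites in closed form.
\end{abstract}

\section{Introduction}

The relaxation of an optimal design problem by homogenization replaces the original materials by all their fine mixtures. To write the relaxed problem down, one has to know the G-closure $\lK(\theta)$, the set of effective conductivities obtainable with proportions $\theta$. For two isotropic materials it was found by Murat and Tartar \cite{T85} and by Lurie and Cherkaev \cite{LC1}.

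Grbac, Ivec and Vrdoljak \cite{GIV} study energy maximization with several state equations and anisotropic materials that can be rotated. They identify the lack of a description of $\lK(\theta)$ as the principal obstacle, and replace this set by the larger one given by the Voigt--Reuss bounds. Nothing is lost in this way for a single state \cite{T95}, or for radial sources on a ball \cite{GIV}. For general multiple state problems the set $\lK(\theta)$ itself is needed.

Even for two materials in the plane, the combination of rotations and prescribed proportions is difficult. Without the constraint on proportions, the G-closure is known \cite{LC2,FM}. For fixed orientations, see \cite{MK,G}. For the combined problem, Nesi \cite{N93} studied the translation bounds. He later obtained new bounds from Astala's area distortion theorem, and proved them optimal under additional assumptions on the parameters \cite{N96}. This approach was developed by Astala and Miettinen \cite{AM}, Milton and Nesi \cite{MN}, and Astala and Nesi \cite{AsN}. To our knowledge, these works do not determine $\lK(\theta)$ for a general pair of materials.

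The purpose of this paper is to determine $\lK(\theta)$ for every pair of materials in the plane and all proportions (Theorem \ref{tm:main}). The building blocks of the extremal microstructures are not new: radially oriented coatings go back to Schulgasser \cite{Sch}, and related constructions appear in \cite{N96,MN}. The contribution is to identify a complete family of extremal microstructures and to prove matching bounds along the whole boundary, anisotropic effective tensors included. Three or more materials and higher dimensions are not treated.

Besides the translation method, the bounds use two Jensen inequalities for orientation-preserving maps. One is a special case of the quasiconvexity of the Burkholder--\v Sver\'ak function, recently proved in \cite{Aetal} after partial results in \cite{AFGKK,Gu}. The other corresponds to it by inversion of the map. We prove both directly, by inner variations and an inequality of \v Sver\'ak \cite{Sv}, so that our results do not depend on \cite{Aetal}.

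Section 2 describes the microstructures and states the main theorem. Section 3 contains the Jensen inequalities. In Section 4 we construct a curve of energy-minimizing tensors. Section 5 completes the proof and returns to the optimal design problem, and Section 6 gives examples.

\section{Formulation of the Problem and Main Result}

Let $M_1,M_2$ be symmetric positive definite $2\times2$ matrices. We denote the eigenvalues of $M_j$ by $a_j\le b_j$ and put $d_j=\sqrt{a_jb_j}$. A mixture is a conductivity field
\[
A(x)=\sum_{j=1}^2\chi_j(x)R(x)^\top M_jR(x),
\]
where $\chi_1,\chi_2$ are characteristic functions with sum $1$ and $R$ is a measurable field of rotations. For $\theta=(\theta_1,\theta_2)\in[0,1]^2$ with $\theta_1+\theta_2=1$, the set $\lK(\theta)$ consists of the constant $H$-limits of mixtures whose characteristic functions converge weakly-$*$ to $\theta$.

Given a bounded open set $\Omega\subseteq\R^2$, sources $f_i\in{\rm H}^{-1}(\Omega)$ and weights $\mu_i>0$, the relaxed problem of \cite{GIV} is
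\begin{equation}\label{odp}\tag{A}
\begin{gathered}
J(\theta,A)=\sum_{i=1}^m\mu_i\int_\Omega f_iu_i\,dx\to\max,\\
-\dv(A\nabla u_i)=f_i,\quad u_i\in{\rm H}^1_0(\Omega),\quad A(x)\in\lK(\theta(x))\ \text{a.e.},
\end{gathered}
\end{equation}
with $\int_\Omega\theta\,dx$ prescribed.

We write $\av\cdot$ for the mean over a period cell and use the following known facts. For (F1)--(F4) see \cite{Al,Mi,Ra}.
\begin{itemize}
\item[(F1)] The set $\lK(\theta)$ is compact and invariant under rotations, and its graph over $\theta$ is closed. It is the closure of the set of effective tensors $A^*$ of periodic mixtures with proportions $\theta$. For $\xi\in\R^{2\times2}$,
\[
\tr(\xi A^*\xi^\top)=\min\bigl\{\av{\tr(DU\,A\,DU^\top)}:\ U\in{\rm H}^1_{\rm loc}(\R^2;\R^2),\ U-\xi x\text{ periodic}\bigr\}.
\]
\item[(F2)] A composite of tensors from $\lK(\theta')$ and $\lK(\theta'')$, in fractions $\eta$ and $1-\eta$, belongs to $\lK(\eta\theta'+(1-\eta)\theta'')$.
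\item[(F3)] Every $A\in\lK(\theta)$ satisfies $\lambda_-I\le A\le\lambda_+I$, where $1/\lambda_-=\sum_j\theta_j/a_j$ and $\lambda_+=\sum_j\theta_jb_j$.
\item[(F4)] (Planar duality.) The G-closure of $M_1^{-1},M_2^{-1}$ with proportions $\theta$ is $\{A^{-1}:A\in\lK(\theta)\}$.
\item[(F5)] (Alessandrini and Nesi \cite{AlN}.) If $\det\xi>0$, the minimizer in (F1) satisfies $\det DU>0$ almost everywhere.
\end{itemize}
If $\theta_j=1$, then $\lK(\theta)$ is the well-known set of polycrystals, given by $\det A=d_j^2$ and $a_jI\le A\le b_jI$. From now on $\theta_1,\theta_2>0$. We introduce two families of tensors in $\lK(\theta)$.

\medskip\noindent\emph{Simple laminates.} For rotated copies $A_j$ of $M_j$ and a unit vector $n$, the laminate with normal $n$ has conductivity
\begin{equation}\label{lam}
\theta_1A_1+\theta_2A_2-\theta_1\theta_2\,
\frac{(A_1-A_2)n\otimes(A_1-A_2)n}{(\theta_2A_1+\theta_1A_2)n\cdot n}.
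\end{equation}

\noindent\emph{Coated structures.} Assign to material $j$ a normal conductivity $\alpha_j$ and a tangential conductivity $\beta_j$, in one of the two \emph{crossed} ways
\[
\text{(I)}\ \ (\alpha_1,\beta_1,\alpha_2,\beta_2)=(a_1,b_1,b_2,a_2),\qquad
\text{(II)}\ \ (\alpha_1,\beta_1,\alpha_2,\beta_2)=(b_1,a_1,a_2,b_2).
\]
First, laminate the materials, so oriented, in proportions $\theta^0$ for which the result is isotropic:
\begin{equation}\label{core}
\kappa_0:=\theta_1^0\beta_1+\theta_2^0\beta_2=\Bigl(\frac{\theta_1^0}{\alpha_1}+\frac{\theta_2^0}{\alpha_2}\Bigr)^{-1}.
\end{equation}
This is an equation of degree at most two for $\theta_1^0\in[0,1]$. It has a solution, because $1$ lies between $\beta_1/\alpha_1$ and $\beta_2/\alpha_2$. The solution is unique if both materials are anisotropic; otherwise we admit every solution. Write
\[
\theta=\omega\theta^0+(1-\omega)e_k,\qquad k\in\{1,2\},\quad \min\{\theta_1,\theta_2\}\le\omega\le1,
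\]
so that $k$ is the material left over, and choose $\tau\in[\omega,1]$.

Second, form an assemblage of coated discs. The cores have conductivity $\kappa_0$ and area fraction $\tau$. The coating is material $k$, with conductivity $\alpha_k$ in the radial direction. In polar coordinates $(r,\vartheta)$, the potential in the coating is a combination of $r^{\pm\gamma}\cos\vartheta$, and the assemblage has the isotropic conductivity $\kappa$ given by
\begin{equation}\label{disc}
\frac{\kappa-d_k}{\kappa+d_k}=\tau^{\gamma}\,\frac{\kappa_0-d_k}{\kappa_0+d_k},\qquad\gamma=\sqrt{\beta_k/\alpha_k}.
\end{equation}
Third, laminate the assemblage, in fraction $\eta=\omega/\tau$, with material $k$. The result has proportions $\theta$ and eigenvalues
\begin{equation}\label{coat}
\lambda_n=\Bigl(\frac\eta\kappa+\frac{1-\eta}{\alpha_k}\Bigr)^{-1},\qquad
\lambda_t=\eta\kappa+(1-\eta)\beta_k .
\end{equation}
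For $\tau=1$ it is the crossed simple laminate with proportions $\theta$, and for $\tau=\omega$ it is isotropic.

Let $\lE(\theta)$ be the set of all tensors \eqref{lam} together with all symmetric tensors with eigenvalues \eqref{coat}. By (F2), $\lE(\theta)\subseteq\lK(\theta)$.

\begin{theorem}\label{tm:main}
Let $M_1,M_2$ be any symmetric positive definite $2\times2$ matrices, and let $\theta_1,\theta_2>0$. A symmetric matrix $A$ belongs to $\lK(\theta)$ if and only if there are numbers $0<c_-\le1\le c_+$ such that $c_-A$ and $c_+A$ belong to $\lE(\theta)$.
\end{theorem}

\begin{remark}\label{rem:curves}
The proof also identifies the simple laminates that are needed. Suppose that $a_j<b_j$, $d_1<d_2$, $a_1\ne a_2$ and $b_1\ne b_2$. In the plane of ordered eigenvalues, $\lK(\theta)$ is then the region between two curves joining $(\lambda_-,\lambda_+)$ to the diagonal. The lower curve consists of the algebraic arc \eqref{arc} below and the arc \eqref{coat} for the choice {\rm(I)}. The upper curve is obtained by inverting the lower curve of the pair $M_2^{-1},M_1^{-1}$, taken in proportions $(\theta_2,\theta_1)$.
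\end{remark}

\section{Two Inequalities of Jensen Type}

For a matrix $\xi$ with $\det\xi\ge0$ and singular values $s_1\ge s_2\ge0$, and for $z>0$, put
\begin{align*}
L_z^-(\xi)&=z(s_1+s_2)+(z-s_1)_+(z-s_2)_+,\\
L_z^+(\xi)&=z(s_1+s_2)+(s_1-z)_+(s_2-z)_+.
\end{align*}
Up to a constant, $L_1^-$ is the Burkholder--\v Sver\'ak function. We write $(s,\bar s)=(s_1,s_2)$ when dealing with $L^-$, and $(s,\bar s)=(s_2,s_1)$ when dealing with $L^+$. Then
\begin{equation}\label{ruled}
L_z^-=\min\{s,z\}\,\bar s+z\max\{s,z\},\qquad
L_z^+=\max\{s,z\}\,\bar s+z\min\{s,z\}.
\end{equation}
Both functions have the form $g(s)\bar s+\varphi(s)$ with $\varphi'=g-sg'$.

\begin{theorem}\label{tm:jensen}
Let $\det\xi_0>0$. Let $U\in{\rm H}^1_{\rm loc}(\R^2;\R^2)$ be such that $U-\xi_0x$ is $\mathbb Z^2$-periodic and $\det DU\ge0$ a.e. Then
\[
\av{L_z^\pm(DU)}\ge L_z^\pm(\xi_0)\qquad\text{for all }z>0.
\]
\end{theorem}

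The proof applies the following lemma to the energy-momentum tensor.

\begin{lemma}\label{lem:abp}
Let $T_n$ be integrable symmetric matrix fields on a fixed flat two-dimensional torus. Assume that $\av{T_n}\to\overline T$, that $\tr T_n$ is bounded in ${\rm L}^2$, and that
\[
\sup\bigl\{\av{T_n:Dv}:\ v\text{ smooth and periodic},\ \|Dv\|_\infty\le1\bigr\}\to0 .
\]
If each $T_n$ has a nonpositive eigenvalue almost everywhere, then $\overline T$ has a nonpositive eigenvalue.
\end{lemma}

\begin{proof}
Along a subsequence, truncation at slowly increasing levels gives the standard splitting $\tr T_n=h_n+r_n$, with $(h_n^2)$ equi-integrable and $r_n\to0$ in ${\rm L}^1$. Put $T_n'=T_n-\frac12r_nI$. Let $w_n$ be the sum of a quadratic form and a periodic function, with $\Delta w_n=h_n$ and $\av{\cof D^2w_n}=\av{T_n'}$. By the Calder\'on--Zygmund estimates in ${\rm L}^2$ and ${\rm L}^4$, the sequence $|D^2w_n|^2$ is equi-integrable.

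The field $N_n=T_n'-\cof D^2w_n$ is symmetric and has zero trace and zero mean. Since $\cof D^2w_n$ is divergence free, the Hahn--Banach theorem gives matrix-valued measures $m_n$, with total variation tending to zero, such that $\dv N_n=\dv m_n$. On symmetric trace-free fields the divergence is the Cauchy--Riemann operator. Hence $N_n$ is obtained from $m_n$ by a smooth Fourier multiplier, homogeneous of degree zero. The weak $(1,1)$ estimate, applied to mollifications, shows that $N_n\to0$ in measure. Thus the positive part of the least eigenvalue of $D^2w_n$ tends to zero in measure.

Let $\det^+$ equal $\det$ on positive semidefinite matrices and $0$ on other symmetric matrices. By equi-integrability, $\av{\det^+D^2w_n}\to0$. If $\overline T$ were positive definite, this would contradict \v Sver\'ak's inequality \cite{Sv}
\[
\av{{\det}^+D^2w}\ge\det\av{D^2w}\qquad\text{whenever }\av{D^2w}>0.
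\]
(For smooth $w$ this follows from the area formula, since every $p\in\R^2$ equals $\nabla w$ at a minimum point of $w-p\cdot x$. It extends to ${\rm H}^2_{\rm loc}$ by density.)
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:jensen}]
By scaling we may take $z=1$. The function $s_1+s_2$ is convex and does not exceed $L_1^\pm$. So the claim is clear unless $s(\xi_0)<1$ for $L^-$, or $s(\xi_0)>1$ for $L^+$. In these remaining cases $L_1^\pm(\xi_0)=\det\xi_0+1$.

\emph{Step 1: regularization.} Fix $\varepsilon\in(0,\frac12)$ and a smooth probability density $\rho$ with mean $1$, supported in $[1-\varepsilon,1+\varepsilon]$. Put
\[
W(\xi)=\int\bigl(L_z^\pm(\xi)-z^2\bigr)\rho(z)\,dz+\varepsilon|\xi|^2=g(s)\bar s+\varphi(s)+\varepsilon|\xi|^2 .
\]
Here $g,\varphi$ are smooth, $\varphi'=g-sg'$, and $\varphi''$ has compact support in $(0,\infty)$. Moreover, $\varphi\ge0$ for $L^-$ and $\varphi\le0$ for $L^+$. We also have
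\begin{equation}\label{Wlow}
W\ge s_1+s_2-1-\varepsilon^2+\varepsilon|\xi|^2 .
\end{equation}
The partial derivatives of $W$ in $s$ and $\bar s$ agree when $s=\bar s$. Hence $G\mapsto W(\xi G)$ is of class ${\rm C}^1$ on $\{\det G>0\}$. With $P=(\xi^\top\xi)^{1/2}$, the energy-momentum tensor $T=\xi^\top DW-WI$ equals
\[
T(\xi)=\varphi'(s)(P-\bar sI)-\varphi(s)I+\varepsilon(2P^2-|\xi|^2I).
\]
It is symmetric, and $|\tr T|\le C(1+|\xi|)$. One of its eigenvalues is $-\varphi(s)+\varepsilon(\bar s^2-s^2)$, which is nonpositive for $L^-$ and nonnegative for $L^+$.

The matrix $P$ is a Lipschitz function of $\xi$, and passing from $\xi$ to $\xi G$ changes the singular values by factors $1+O(|G-I|)$. Since $\varphi'$ and $s\varphi''$ are bounded, $|T(\xi G)-T(\xi)|\le C(1+|\xi|^2)|G-I|$ for $G$ near $I$. Consequently, for $|B|\le\frac12$,
\begin{equation}\label{taylor}
W\bigl(\xi(I+B)^{-1}\bigr)\det(I+B)\le W(\xi)-T(\xi):B+C(1+|\xi|^2)|B|^2 .
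\end{equation}

\emph{Step 2: inner variations.} For $\det\xi>0$, let $Q(\xi)$ be the infimum of $\av{W(DV)}$ over all $V\in{\rm H}^1_{\rm loc}$ such that $\det DV\ge0$ a.e.\ and $V-\xi x$ is periodic with respect to the lattice $\xi^{-1}\xi_0\mathbb Z^2$. Let $V_n$ be a minimizing sequence and $T_n=T(DV_n)$. By \eqref{Wlow} and $Q\le W$, we may assume that $\av{|DV_n|^2}$ is bounded, locally uniformly in $\xi$. We may also assume that $\av{T_n}\to\overline T$.

Let $v$ be smooth, with $v-Bx$ periodic and $\|Dv\|_\infty\le\frac12$. The map $V_n\circ({\rm id}+v)^{-1}$ is admissible for $\xi(I+B)^{-1}$. A change of variables and \eqref{taylor} give
\begin{equation}\label{inner}
\det(I+B)\,Q\bigl(\xi(I+B)^{-1}\bigr)\le\av{W(DV_n)}-\av{T_n:Dv}+C\|Dv\|_\infty^2 .
\end{equation}
Taking $v=Bx$, we see first that $Q$ is continuous.

For $B=0$, \eqref{inner} reads $\av{T_n:Dv}\le\delta_n+C\|Dv\|^2_\infty$ with $\delta_n\to0$. Rescaling $v$ gives $|\av{T_n:Dv}|\le C\sqrt{\delta_n}\|Dv\|_\infty$. Thus Lemma \ref{lem:abp} applies to $\mp T_n$, and there is a unit vector $e$ with $\pm\overline Te\cdot e\ge0$.

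Now take $v=Bx$ with $B=\pm h\,e\otimes e$ and $h>0$ small, and let $n\to\infty$. With $\xi_h=\xi(I\pm h\,e\otimes e)^{-1}$ we obtain
\begin{equation}\label{step}
\frac{Q(\xi_h)}{\det\xi_h}\le\frac{Q(\xi)}{\det\xi}+Ch^2 .
\end{equation}

\emph{Step 3: a minimum principle.} For $\delta>0$, minimize $Q/\det\pm\,\delta\log\det$ over the compact set
\[
\{s_1\le1,\ \det\ge\det\xi_0\}\ \text{ for }L^-,\qquad
\{s_2\ge1,\ 0<\det\le\det\xi_0\}\ \text{ for }L^+ .
\]
If a minimum point $\xi$ had $s\ne1$, then $\xi_h$ would belong to the same set for small $h$. By \eqref{step}, the value there would be lower by at least $\delta h-Ch^2>0$. Hence $s=1$ at a minimum point. There \eqref{Wlow} and the convexity of $s_1+s_2$ give $Q\ge\det-\,\varepsilon^2$.

Comparing the value at $\xi_0$ with the minimum and letting $\delta\to0$, we find
\[
\av{W(DU)}\ge Q(\xi_0)\ge\det\xi_0-\varepsilon^2\max\{1,\det\xi_0\}.
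\]
The claim follows as $\varepsilon\to0$.
\end{proof}

\section{Minimal Tensors}

We call $A\in\lK(\theta)$ \emph{minimal} if it minimizes $\tr(\xi A\xi^\top)$ over $\lK(\theta)$ for some $\xi\ne0$. In that case $cA\notin\lK(\theta)$ for $c<1$. Our goal is to join $\diag(\lambda_-,\lambda_+)$ to an isotropic tensor through minimal elements of $\lE(\theta)$. Throughout this section we assume
\begin{equation}\label{gen}
a_1<b_1,\qquad a_2<b_2,\qquad d_1<d_2,\qquad a_1\ne a_2 .
\end{equation}

\subsection{Simple Laminates}

For $|t|<d_1$ put
\[
p_j=\frac{a_j+t}{d_j^2-t^2},\qquad q_j=\frac{b_j+t}{d_j^2-t^2},\qquad\ell_j=p_j+q_j .
\]
Then $p_j<q_j$, $q_j>0$, and
\begin{equation}\label{pq}
a_jq_j=1+tp_j,\qquad b_jp_j=1+tq_j .
\end{equation}
If $A_j$ is a rotated copy of $M_j$, the matrix $\xi_j=(\cof A_j+tI)/(d_j^2-t^2)$ has eigenvalue $q_j$ along the $a_j$-axis and $p_j$ along the $b_j$-axis. It satisfies
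\begin{equation}\label{flux}
\xi_jA_j=I+t\cof\xi_j .
\end{equation}
The quadratic form $\tr(\xi A_j\xi^\top)-2t\det\xi$ is positive definite, because $\tr(\xi A_j\xi^\top)\ge2d_j|\det\xi|$. Together with \eqref{flux} this gives
\begin{equation}\label{transl}
\tr(\xi A_j\xi^\top)+\ell_j\ge2t\det\xi+2\tr\xi,\qquad\xi\in\R^{2\times2},
\end{equation}
with equality at $\xi=\xi_j$. Since the determinant is a null Lagrangian, (F1) yields the translation bound (cf.\ \cite{N93})
\begin{equation}\label{tbound}
\tr(\xi A\xi^\top)+\theta_1\ell_1+\theta_2\ell_2\ge2t\det\xi+2\tr\xi,\qquad A\in\lK(\theta).
\end{equation}
We shall see that it is attained whenever the eigenvalues interlace, that is,
\begin{equation}\label{inter}
(p_1-p_2)(q_1-q_2)\ge0\ge(p_1-q_2)(q_1-p_2).
\end{equation}

Each of $p_1-p_2$, $p_1-q_2$ and $q_1-q_2$ is a polynomial in $t$ of degree at most two, divided by $(d_1^2-t^2)(d_2^2-t^2)$. The first two tend to $\pm\infty$ as $t\to\pm d_1$. So each has exactly one zero in $(-d_1,d_1)$. We call these zeros $t_a$ and $t_c$, respectively; then $t_a<t_c$. The third difference tends to $+\infty$ at both ends and is positive at $t_c$.

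If $q_1\ge q_2$ on $[t_a,t_c]$, let $\mathcal I=[t_a,t_c]$. Otherwise the set $\{q_1<q_2\}$ is an interval $(t_-,t_+)$ with $t_a<t_+<t_c$. In that case let $\mathcal I$ be the union of $[t_+,t_c]$ and the closed interval with endpoints $t_-$ and $t_a$.

\begin{lemma}\label{lem:lam}
Assume \eqref{gen}. For $t\in\mathcal I$, define $p\le q$ by $p+q=\sum_j\theta_j\ell_j$ and $pq=\sum_j\theta_jp_jq_j$. Then $pq\neq0$, and
\begin{equation}\label{arc}
\frac{1+tp}{q},\qquad\frac{1+tq}{p}
\end{equation}
are the eigenvalues of a minimal simple laminate. These pairs form a connected set. It contains $(\lambda_-,\lambda_+)$ and the eigenvalues of the crossed laminate {\rm(I)} with proportions $\theta$.
\end{lemma}

\begin{proof}
We first check \eqref{inter} on $\mathcal I$. For $t\ge t_a$ we have $p_2\le p_1\le q_2\le q_1$. Values $t<t_a$ occur only if $q_1<q_2$ at $t_a$, and then \eqref{pq} gives $a_2<a_1$. In that case $p_1=0>p_2$ at $t=-a_1$, so that $t_a<-a_1$. Hence $p_1\le p_2<0<q_1\le q_2$ on $[t_-,t_a]$.

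Next, $p_1p_2>0$ on $\mathcal I$. Otherwise $t<0$, and $p_1\ne p_2$ because $a_1\ne a_2$. The number $t(q_1-q_2)=b_1p_1-b_2p_2$ would then have the sign of $p_1-p_2$, contrary to \eqref{inter}. Thus $pq\ne0$.

As $A_2$ is rotated from the position aligned with $A_1$ to the crossed position, $\det(\xi_1-\xi_2)$ passes from the first product in \eqref{inter} to the second. So for some orientation $\xi_1-\xi_2$ is a multiple of $n\otimes n$, with $|n|=1$. By \eqref{flux}, $(\xi_1A_1-\xi_2A_2)n=0$. Therefore $\xi_1,\xi_2$ are the fields in the laminate with normal $n$ and mean field $\xi=\theta_1\xi_1+\theta_2\xi_2$. The conductivity $A$ of this laminate satisfies $\xi A=I+t\cof\xi$.

The determinant is affine on rank-one lines, so $\xi$ has eigenvalues $p,q$. This gives \eqref{arc}. Also $\tr(\xi A\xi^\top)=\tr\xi+2t\det\xi$, which is equality in \eqref{tbound}. Hence $A$ is minimal.

At $t_a$ we can take $n$ along the $a$-axes of both materials, which gives $(\lambda_-,\lambda_+)$. At $t_c$ we can take the crossed laminate (I). At $t_-$ and $t_+$ we can take one and the same laminate, with $n$ along both $b$-axes. Since \eqref{arc} is continuous on $\mathcal I$, its image is connected.
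\end{proof}

\subsection{Coated Structures}

Now fix $t=t_c$ and put $s_0=p_1=q_2>0$. In the crossed laminate (I), the tangential component of $\xi_1$ and $\xi_2$ is $s_0$, and the normal components are $q_1>s_0$ and $p_2<s_0$. For suitable proportions the mean field is $s_0I$, and by \eqref{flux} the laminate is then isotropic. These proportions are therefore the solution $\theta^0$ of \eqref{core}, and
\begin{equation}\label{k0}
\kappa_0s_0=1+ts_0=a_1q_1=b_2p_2,\qquad\theta_1^0\ell_1+\theta_2^0\ell_2=2s_0 .
\end{equation}
It follows that $(\kappa_0-d_1)(a_1+t)=(d_1-a_1)(d_1-t)$ and $(d_2-\kappa_0)(b_2+t)=(b_2-d_2)(d_2-t)$. Hence $d_1<\kappa_0<d_2$.

Let $k$ be the coating material for the choice (I). We write $\alpha,\beta,\ell$ for $\alpha_k,\beta_k,\ell_k$, and put $\nu=(\kappa_0-d_k)/(\kappa_0+d_k)$. Around a core of radius $1$, the tangential field and the radial flux at radius $r\ge1$ are
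\[
s=\frac{s_0}{1-\nu}\bigl(r^{\gamma-1}-\nu r^{-\gamma-1}\bigr),\qquad
g=\frac{d_ks_0}{1-\nu}\bigl(r^{\gamma-1}+\nu r^{-\gamma-1}\bigr).
\]
They satisfy
\begin{equation}\label{ode}
r\frac{ds}{dr}=\frac g\alpha-s,\qquad r\frac{dg}{dr}=\beta s-g .
\end{equation}
The quotient $g/s$ is the number $\kappa$ of \eqref{disc} for $\tau=r^{-2}$. As $r$ increases, it moves strictly monotonically from $\kappa_0$ towards $d_k$. In particular $d_1<\kappa<d_2$.

If $k=1$, then $\kappa>\alpha$ and $s$ increases through $S=(s_0,\infty)$. If $k=2$, then $\kappa<\alpha$ and $s$ decreases through $S=(0,s_0)$. We may thus regard $g$ as a function of $s\in S$, with
\[
g'(s)=\frac{\alpha(\beta-\kappa)}{\kappa-\alpha}.
\]
In both cases $\kappa=g/s$ is strictly decreasing in $s$, so
\begin{equation}\label{gk}
g'\le\kappa\quad\text{on }S.
\end{equation}
The formula for $g'$ also shows that $g'$ is bounded, that $g''>0$ if $k=1$, and that $g''<0$ if $k=2$. From \eqref{pq}, \eqref{k0} and \eqref{ode} we get $g(s_0)=1+ts_0$ and $g'(s_0)=t$.

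We extend $g$ to a ${\rm C}^1$ function on $[0,\infty)$ by setting $g(s)=1+ts$ outside $\overline S$. Define $\varphi$ by $\varphi'=g-sg'$ and $\varphi(s_0)=s_0$. For $\det\xi\ge0$ put
\[
\Psi(\xi)=2g(s)\bar s+2\varphi(s),\qquad
(s,\bar s)=\begin{cases}(s_2,s_1),&k=1,\\(s_1,s_2),&k=2.\end{cases}
\]

\begin{lemma}\label{lem:point}
Assume \eqref{gen}. For $j=1,2$ and $\det\xi\ge0$,
\begin{equation}\label{point}
\Psi(\xi)\le a_js_1^2+b_js_2^2+\ell_j .
\end{equation}
If $s\in S$, equality holds only for $j=k$ and $\bar s=g(s)/\alpha$.
\end{lemma}

\begin{proof}
If $s\notin\overline S$ or $s=s_0$, then $\Psi=2ts_1s_2+2(s_1+s_2)$, and \eqref{point} is \eqref{transl} for diagonal matrices. By continuity it remains to consider $s\in S$.

For $j=k$, the right-hand side of \eqref{point} minus the left-hand side is
\[
\frac{(\alpha\bar s-g)^2}{\alpha}+\Bigl(\beta s^2-\frac{g^2}\alpha-2\varphi+\ell\Bigr).
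\]
The second term has derivative $2(\beta s-g)-2g'(g/\alpha-s)$, which vanishes by \eqref{ode}. It is zero at $s_0$, by \eqref{k0} and the case of equality in \eqref{transl}. Thus
\begin{equation}\label{first}
\beta s^2-\frac{g^2}\alpha=2\varphi-\ell\quad\text{on }\overline S,
\end{equation}
and the claim holds for $j=k$.

For $j\ne k$, let $F(s)$ be the minimum of the same difference over the admissible values of $\bar s$. We know that $F(s_0)\ge0$. It suffices to show that $F$ increases strictly as $s$ moves from $s_0$ into $S$.

Let $k=1$. The minimum is over $\bar s\ge s$, and is attained at $\bar s=\max\{s,g/a_2\}$. Where $\kappa<a_2$, we have $F'/2=(a_2+b_2-2\kappa)s>0$. Where $\kappa>a_2$, \eqref{gk} gives
\[
\frac{F'}2=b_2s-g-g'\Bigl(\frac g{a_2}-s\Bigr)\ge\frac{s}{a_2}(d_2^2-\kappa^2)>0 .
\]
Let $k=2$. The minimum is over $0\le\bar s\le s$, and is attained at $\bar s=\min\{s,g/b_1\}$. Where $\kappa>b_1$, we have $F'/2=(a_1+b_1-2\kappa)s<0$. Where $\kappa<b_1$,
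\[
\frac{F'}2=a_1s-g+g'\Bigl(s-\frac g{b_1}\Bigr)\le\frac{s}{b_1}(d_1^2-\kappa^2)<0 .
\]
In each case $F$ is continuous and at most one value of $s$ has been left out.
\end{proof}

\begin{theorem}\label{tm:coat}
Assume \eqref{gen}. For all $A\in\lK(\theta)$ and all $\xi$ with $\det\xi>0$,
\begin{equation}\label{bound}
\tr(\xi A\xi^\top)+\theta_1\ell_1+\theta_2\ell_2\ge\Psi(\xi).
\end{equation}
For the choice {\rm(I)} and every $\tau\in[\omega,1]$, the tensor \eqref{coat} is minimal. For $\tau=\omega$ it minimizes the trace over $\lK(\theta)$.
\end{theorem}

\begin{proof}
For $k=1$ we have
\[
g(s)=c_0+ts+\int_S\max\{s,z\}\,|g''(z)|\,dz,\qquad c_0=1-\int_Szg''(z)\,dz=\lim_{s\to\infty}(g-sg').
\]
By \eqref{gk} the integrals converge and $c_0\ge0$. For $k=2$ we have $g(0)=0$, and the same representation holds with $\min$ in place of $\max$ and with $c_0=0$. In view of \eqref{ruled},
\begin{equation}\label{super}
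\tfrac12\Psi=c_0(s_1+s_2)+t\det+\int_SL_z^\pm\,|g''(z)|\,dz+\text{const},
\end{equation}
with the sign $+$ for $k=1$ and $-$ for $k=2$.

Consider a periodic mixture with proportions $\theta$, and let $U$ be the minimizer in (F1). By (F5), Theorem \ref{tm:jensen} and \eqref{super}, we have $\av{\Psi(DU)}\ge\Psi(\xi)$. In material $j$, whatever its orientation, the energy density is at least $a_js_1(DU)^2+b_js_2(DU)^2$. Lemma \ref{lem:point} now gives \eqref{bound} for periodic mixtures, and hence on $\lK(\theta)$.

We turn to equality. By \eqref{ode} and \eqref{first}, $r\,d\varphi/dr=g^2/\alpha-\beta s^2=\ell-2\varphi$. Therefore $2\varphi-\ell=r^{-2}(2s_0-\ell)$. Evaluate $s,g,\varphi$ at $r=\tau^{-1/2}$. Using \eqref{k0} and $\omega=\eta\tau$, we get
\[
\theta_1\ell_1+\theta_2\ell_2=\ell+\omega(2s_0-\ell)=\ell+\eta(2\varphi-\ell).
\]
Let $A=\diag(\lambda_n,\lambda_t)$ and $\xi=\diag(\bar s,s)$, where
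\[
\bar s=\frac g{\lambda_n}=\eta s+(1-\eta)\frac g\alpha .
\]
Then $\bar s\ge s$ if $k=1$, and $0<\bar s\le s$ if $k=2$, in agreement with our notation. By \eqref{coat} and \eqref{first},
\[
\tr(\xi A\xi^\top)=g\bar s+\eta gs+(1-\eta)\beta s^2=2g\bar s+(1-\eta)(2\varphi-\ell).
\]
Thus the left-hand side of \eqref{bound} equals $2g\bar s+2\varphi=\Psi(\xi)$, and $A$ is minimal. For $\tau=\omega$ we have $\eta=1$ and $\xi=sI$.
\end{proof}

\section{The G-Closure and the Relaxed Problem}

\begin{proof}[Proof of Theorem \ref{tm:main}]
\emph{Sufficiency.} Lamination with normal $e_1$ and (F2) show that the set
\[
\mathcal C=\{(X,Y):\ \diag(1/Y,X)\in\lK(\theta)\}
\]
is convex. It contains $(\lambda_+,1/\lambda_-)$ and $(\lambda_-,1/\lambda_+)$, which represent the aligned simple laminate and its rotation by a right angle.

Let $c_\pm A\in\lE(\theta)$. We may assume that $A=\diag(1/Y,X)$. By (F3), applied to $c_\pm A$, both $X$ and $1/Y$ lie in $[\lambda_-,\lambda_+]$. Therefore the four points
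\[
(\lambda_+,1/\lambda_-),\quad(c_-X,Y/c_-),\quad(\lambda_-,1/\lambda_+),\quad(c_+X,Y/c_+)
\]
of $\mathcal C$ lie in the four closed quadrants with vertex $(X,Y)$, one in each. Their convex hull contains $(X,Y)$, so $A\in\lK(\theta)$.

\emph{Necessity.} Let $A\in\lK(\theta)$, and assume first that \eqref{gen} holds. By Lemma \ref{lem:lam} and Theorem \ref{tm:coat}, the arcs \eqref{arc} and \eqref{coat} consist of eigenvalues of minimal elements of $\lE(\theta)$. They meet at the crossed laminate, so their union is connected. The ratio of the larger to the smaller eigenvalue takes on this union the values $1$ and $\lambda_+/\lambda_-$, and hence all values in between. By (F3), the ratio for $A$ is among them. Thus $c_-A$ is a minimal element of $\lE(\theta)$ for some $c_->0$. Minimality forces $c_-\le1$.

For general materials, number them so that $d_1\le d_2$. Choose pairs $M_1^n,M_2^n$ satisfying \eqref{gen}, with $(1-\frac1n)M_j\le M_j^n\le(1+\frac1n)M_j$. By (F1), the effective tensors of any fixed periodic geometry satisfy the same inequalities. Hence the corresponding G-closures converge to $\lK(\theta)$ in the Hausdorff distance. Choose elements $A^n\to A$ of these sets, and apply the case already proved to each $A^n$. The parameters in \eqref{lam}--\eqref{coat} range over compact sets, the formulas are continuous, and \eqref{core} is preserved in the limit. Along a subsequence we obtain $c_-A\in\lE(\theta)$ with $0<c_-\le1$.

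Finally, the map $A\mapsto A/\det A$ inverts the eigenvalues and commutes with lamination. In \eqref{core}--\eqref{coat} it replaces $(\alpha_j,\beta_j)$ by $(1/\beta_j,1/\alpha_j)$ and $\kappa$ by $1/\kappa$. So the set $\lE(\theta)$ of the pair $M_1^{-1},M_2^{-1}$ consists of the inverses of the elements of the original set $\lE(\theta)$. By (F4), we may apply the preceding argument to $A^{-1}$, and this provides $c_+$.
\end{proof}

The first consequence is the optimal form of the Hashin--Shtrikman bounds for two planar crystals.

\begin{corollary}\label{cor:iso}
Let both materials be anisotropic, with $d_1\le d_2$ and $\theta_1,\theta_2>0$. Let $\kappa_{\rm I}$ and $\kappa_{\rm II}$ be given by \eqref{disc} with $\tau=\omega$, for the choices {\rm(I)} and {\rm(II)} respectively. Then $\kappa I\in\lK(\theta)$ if and only if $\kappa_{\rm I}\le\kappa\le\kappa_{\rm II}$. Moreover, $2\kappa_{\rm I}$ is the minimum of the trace over $\lK(\theta)$.
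\end{corollary}

\begin{proof}
Under \eqref{gen}, the last statement is part of Theorem \ref{tm:coat}. It extends to the remaining cases because $\lK(\theta)$ and $\kappa_{\rm I}$ depend continuously on the materials. This gives the lower bound, and (F4) gives the upper one. The intermediate values are attained by Theorem \ref{tm:main}.
\end{proof}

Theorem \ref{tm:main} describes the admissible set of \eqref{odp}, which does not depend on the number of states or on the cost functional. For energy maximization only its lower boundary is needed.

\begin{corollary}\label{cor:odp}
For two materials in the plane and any number of states, problem \eqref{odp} has a solution such that $A(x)\in\lE(\theta(x))$ for almost every $x$ with $\theta_1(x)\theta_2(x)>0$. If \eqref{gen} holds, the eigenvalues of $A(x)$ at these points are given by \eqref{arc}, or by \eqref{coat} with the choice {\rm(I)}.
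\end{corollary}

\begin{proof}
A solution $(\theta,A)$ exists by the compactness of $H$-convergence. Let $c(x)\le1$ be the least number with $c(x)A(x)\in\lK(\theta(x))$. By (F1), it is a lower semicontinuous function of $(\theta(x),A(x))$, hence measurable. The energy does not decrease when the conductivity decreases, so $(\theta,cA)$ is also a solution. By Theorem \ref{tm:main} and its proof, it has the stated form.
\end{proof}

\section{Examples}

\subsection{Two Anisotropic Materials}

Let $M_1=\diag(1,4)$ and $M_2=\diag(4,16)$, so that $d_1=2$ and $d_2=8$. For the choice (I), equation \eqref{core} gives $\theta^0=(\frac15,\frac45)$ and $\kappa_0=4$. The least isotropic conductivity is determined by
\[
\frac{\kappa_{\rm I}-2}{\kappa_{\rm I}+2}=\frac13\Bigl(\frac{5\theta_2}4\Bigr)^2\quad\text{if }\theta_1\ge\tfrac15,\qquad
\frac{8-\kappa_{\rm I}}{8+\kappa_{\rm I}}=\frac13\sqrt{5\theta_1}\quad\text{if }\theta_1\le\tfrac15 .
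\]
A small amount of the first material can thus lower the conductivity by a quantity of order $\sqrt{\theta_1}$.

Take $\theta=(\frac12,\frac12)$. The lower boundary of $\lK(\theta)$ starts at $(\lambda_-,\lambda_+)=(\frac85,10)$. It follows the laminates \eqref{arc}, with $t\in[\sqrt{84}-10,0]$, up to the crossed laminate $(\frac{32}{17},4)$. It then continues along
\[
\lambda_n=\Bigl(\frac\eta\kappa+1-\eta\Bigr)^{-1},\quad\lambda_t=\eta\kappa+4(1-\eta),\qquad
\kappa=2\,\frac{3+\tau^2}{3-\tau^2},\quad\eta=\frac5{8\tau},
\]
as $\tau$ decreases from $1$ to $\frac58$. The upper boundary is the image of this curve under $(\lambda_1,\lambda_2)\mapsto(16/\lambda_2,16/\lambda_1)$. The isotropic composites fill the interval
\[
\Bigl[\frac{434}{167},\frac{1336}{217}\Bigr]\approx[2.599,\,6.157],
\]
whereas the Voigt--Reuss bounds allow $[1.6,\,10]$.

\subsection{An Isotropic Material and a Crystal}

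Let $M_1=cI$ and $M_2=\diag(a,b)$, with $a<b$ and $c<d_2$. Put $\delta=a/c+c/b-2$. For the choice (I), equation \eqref{core} for $x=\theta_2^0$ reads
\[
x\bigl(\delta-x(a/c-1)(1-c/b)\bigr)=0,
\]
and the left-hand side is negative at $x=1$. We approximate $M_1$ by anisotropic materials and pass to the limit in Corollary \ref{cor:iso}.

If $\delta\le0$, the only solution in $[0,1]$ is $x=0$. The least isotropic conductivity $\kappa$ then satisfies
\[
\frac{d_2-\kappa}{d_2+\kappa}=\theta_1^{\sqrt{a/b}}\;\frac{d_2-c}{d_2+c}.
\]
Each optimal disc is in this case a classical, radially symmetric design, with a core of the first material and a radially oriented coating of the second.

If $\delta>0$, the left-hand side changes sign at a root in $(0,1)$. The approximation selects this root, and the core is a genuine laminate. For $c=1$, $a=4$ and $b=16$ we find $\theta^0=(\frac4{15},\frac{11}{15})$ and $\kappa_0=\frac{16}5$. For $\theta_1\le\frac4{15}$ this gives
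\[
\frac{8-\kappa}{8+\kappa}=\frac37\sqrt{\frac{15\theta_1}4}\approx0.830\sqrt{\theta_1}.
\]
Discs with a pure core give only $\frac79\sqrt{\theta_1}\approx0.778\sqrt{\theta_1}$, so they are not optimal here.

\end{document}
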